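# The Price of Uniformly Most Powerful Testing in Social Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks: *when no uniformly most powerful (UMP) test exists for a social choice problem, how many more votes does it take to do as well as one?* We look for a single test that, at every ground truth in the alternative hypothesis, is as powerful as the best $n$-vote test tailored to that ground truth. The dispersion is assumed known. Under Mallows' model, $(3+o(1))n$ votes suffice for testing whether a given alternative wins, uniformly over the number $m$ of alternatives, the dispersion, and the level of significance. For non-winner tests, no factor smaller than $3$ works for all $m$. For winner tests, the best factor that works for all $m$ lies between $4/3$ and $3$. Under Condorcet's model, the factor for non-winner tests is $\Theta(m)$.

## 1 INTRODUCTION

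Suppose the members of a panel each rank a hundred proposals, and the chair wants to know whether proposal $a$ can be ruled out as the best one. If she knew that its only possible rival was $b$, she would count the members who prefer $b$ to $a$. If she knew that $a$ was either the best or the worst, she would use its Borda score. She knows neither. How much larger must her panel be to make up for this?

Xia (2020) brought such problems into the Neyman-Pearson framework. In a *non-winner test* the null hypothesis $H_0$ says that $a$ wins, and in a *winner test* the alternative hypothesis $H_1$ does. He showed that, with at least two votes, UMP non-winner tests exist at all levels only when $H_1$ fixes the set of alternatives that beat $a$. This holds under both Mallows' model and Condorcet's model (his Theorems 2 and 7). These characterizations do not say how much is lost when the rivals are unknown.

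**Our Contributions.** We measure the loss in votes, taking $H_0$ and $H_1$ to be complementary. Call a test *$n$-UMP* if, at every $h_1\in H_1$, it is at least as powerful as every $n$-vote test of the same level. The *price* of a problem is the asymptotic ratio between the number of votes that an $n$-UMP test needs and $n$, in the worst case over the dispersion and the level. Table 1 lists our bounds.

| | Non-winner | Winner |
|---|---|---|
| Mallows | between $\frac{3(m-1)}{m+1}$ and $3$ (Thm. 1, 2) | between $\frac{4m}{3m+2}$ and $3$ (Thm. 3) |
| Condorcet | between $m-1$ and $12(m-1)$ (Thm. 4) | a UMP test exists (Xia, 2020, Thm. 8) |

*Table 1: The price with $m$ alternatives.*

Our main result is that the worst-case price of non-winner tests under Mallows' model is exactly $3$ (Corollary 1). The test that attains it uses only the positions of $a$ in the votes.

**Significance of results.** The lower bounds apply to all tests and hold at each fixed level. With a smaller factor, the loss of power does not vanish as $n\to\infty$. The hard instances have weak signals, with dispersion $e^{-t/\sqrt n}$ for a small constant $t$. The results also separate two models whose UMP characterizations have the same form. Not knowing the rivals costs a constant factor under Mallows' model and a factor linear in $m$ under Condorcet's model.

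**Proof techniques.** For the upper bound, we show that a vote is worth at most one biased coin to a tailored test, and at least one sample from a logistic location family to ours. We then show that $3+o(1)$ logistic samples per coin suffice (Lemma 2). Fisher information suggests this constant. The difficulty is that one statistic must work for all shifts and all levels, including exponentially small ones. We handle this with a differential inequality for the large deviations of the logistic maximum likelihood estimator (Lemma 5). The lower bounds use the covariances of pairwise comparisons.

**Related Work and Discussions.** The closest work is Xia (2020). We use his setup, but our proofs do not depend on his theorems. Caragiannis et al. (2016) study the number of votes needed to recover the true ranking. Busa-Fekete et al. (2021) study identity testing for Mallows' model, and Tuynman and Mathieu (2026) give sequential winner tests. We know of no earlier bounds on the price defined here.

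Comparing tests by sample size goes back to Pitman efficiency and to the deficiency of Hodges and Lehmann (1970), and Lemma 3 is a local argument of that kind. Mu et al. (2021) compare large samples from two fixed binary experiments. Lemma 2 differs in that it is uniform over a family of experiments and uses one statistic for all of them. The role of Borda scores at high noise, which reappears in our lower bounds, was observed by Young (1988).

## 2 PRELIMINARIES

Let $\mathcal A$ be a set of $m\ge2$ alternatives, and let $\mathrm{KT}(V,h)$ count the pairs on which $V$ and $h$ disagree.

**Statistical Models for Rank Data.** Fix a known dispersion $0<\varphi<1$ and put $\varepsilon=\ln(1/\varphi)$. Given a ground truth $h$, votes are i.i.d. with $\pi_h(V)\propto\varphi^{\mathrm{KT}(V,h)}$. In *Mallows' model*, $h$ and $V$ range over linear orders on $\mathcal A$. In *Condorcet's model*, in the version used by Xia (2020), they range over tournaments, so different pairs are independent. In both models the normalizing constant does not depend on $h$. Alternative $a$ *wins* in $h$ if it beats every other alternative.

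**Statistical Hypothesis Testing.** A test $f$ maps profiles to rejection probabilities. We write $\mathrm{Power}(f,h)$ for its expectation under any $h$. Its *size* is the maximum of this quantity over $H_0$, and it has *level* $\alpha\in(0,1)$ if its size is at most $\alpha$. The *power envelope* $\mathrm{Env}_n(\alpha,h_1)$ is the largest power at $h_1$ of a level-$\alpha$ test on $n$ votes.

We write $\operatorname{logit}p=\ln\frac p{1-p}$, and $\mathrm{KL}$ for relative entropy. With $\Phi$ the standard normal distribution function, let $\gamma(\beta)=\Phi'(\Phi^{-1}(\beta))$. For a standard normal $Z$, we have $\gamma(\beta)=E[Z;\,Z>\Phi^{-1}(1-\beta)]$.

## 3 TEST SETUP AND BASIC LEMMAS

**Definition 1 (Price).** A level-$\alpha$ test $f$ on $N$ votes is *$n$-UMP* if $\mathrm{Power}(f,h_1)\ge \mathrm{Env}_n(\alpha,h_1)$ for all $h_1\in H_1$. Let $N^*(n,m)$ be the least $N$ such that an $n$-UMP test on $N$ votes exists for every $\varphi$ and every $\alpha$. The *price* is $\limsup_{n\to\infty}N^*(n,m)/n$.

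For $N=n$, an $n$-UMP test is an ordinary UMP test. Our lower bounds take the following form.

**Definition 2 (Insufficient factor).** For fixed $m$, a factor $C>0$ is *insufficient* if for every $\alpha$ there are $t,\eta>0$ with the following property. For all large $n$ and $\varphi=e^{-t/\sqrt n}$, every level-$\alpha$ test $f$ on at most $Cn$ votes has
$$\mathrm{Power}(f,h_1)\le \mathrm{Env}_n(\alpha,h_1)-\eta\quad\text{for some }h_1\in H_1 .$$

We first bound the envelope. Let $\mathrm{Coin}(s)$ be the law on $\{-1,1\}$ with mean $\tanh s$. Let $B_n(\alpha,\theta)$ be the largest power of a level-$\alpha$ test of $\mathrm{Coin}(-\theta/2)$ against $\mathrm{Coin}(\theta/2)$ from $n$ samples. The following simulation is known from differential privacy (Kairouz et al., 2015).

**Lemma 1.** *If $\theta>0$ and $e^{-\theta}\le d\mu_1/d\mu_0\le e^\theta$, then one randomized map turns $\mathrm{Coin}(-\theta/2)$ into $\mu_0$ and $\mathrm{Coin}(\theta/2)$ into $\mu_1$. Consequently, in either model, if $\mathrm{KT}(h_0,h_1)=k$ for some $h_0\in H_0$, then $\mathrm{Env}_n(\alpha,h_1)\le B_n(\alpha,k\varepsilon)$.*

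*Proof.* On input $1$, sample from $(e^\theta\mu_1-\mu_0)/(e^\theta-1)$. On input $-1$, sample from $(e^\theta\mu_0-\mu_1)/(e^\theta-1)$. Mixing these in the proportions $1:e^\theta$ and $e^\theta:1$ gives $\mu_0$ and $\mu_1$. For the second claim, the triangle inequality gives $|\ln(\pi_{h_1}/\pi_{h_0})|\le k\varepsilon$, so any test on votes can be run on coins. ∎

Let $\nu$ be the standard logistic law, with distribution function $1/(1+e^{-x})$, and let $\psi(x)=\tanh(x/2)$. The log-density of $\nu$ has derivative $-\psi$, and $\psi(X)$ is uniform on $(-1,1)$ when $X\sim\nu$. Define $T_N(x_1,\dots,x_N)$ as the unique root $T$ of
$$\sum_{l=1}^N\psi(x_l-T)=0 .$$
This is the maximum likelihood estimator of a logistic shift. It increases in each $x_l$, and adding $\theta$ to every $x_l$ adds $\theta$ to it. Let $G_N$ be its distribution function under $\nu^N$, where its law is symmetric about $0$.

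**Lemma 2.** *For every $\delta>0$ there is $N_\delta$ such that, whenever $N\ge\max\{N_\delta,(3+\delta)n\}$,*
$$G_N\big(G_N^{-1}(\alpha)+\theta\big)\ge B_n(\alpha,\theta)\qquad\text{for all }0<\alpha<1,\ \theta>0 .$$

By symmetry, the left side is the power at shift $\theta$ of the test that rejects when $T_N>G_N^{-1}(1-\alpha)$.

For the lower bounds, let $Y_{ij}(V)$ be $1$ if $i\succ_Vj$ and $-1$ otherwise, and put $S_h=\frac12\sum_{i\succ_hj}Y_{ij}$. Then $\pi_h\propto e^{\varepsilon S_h}$. Means, inner products and norms of functions of one vote are taken under the uniform distribution on votes.

**Lemma 3.** *Fix either model and $m$. Let $\Lambda_0,\Lambda_1$ be distributions on $H_0,H_1$, and let $\Delta=E_{h\sim\Lambda_1}S_h-E_{h\sim\Lambda_0}S_h$. Let $d>0$. Suppose that for each $h_1$ in the support of $\Lambda_1$ there is a function $W$ of mean $0$ and norm $1$ with*
$$\langle W,S_{h_1}-S_{h_0}\rangle\ge d\quad\text{for all }h_0\in H_0 .$$
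*Then every $C>0$ with $C\|\Delta\|^2<d^2$ is insufficient.*

Lemmas 2 and 3 are proved in the appendix.

## 4 THE PRICE FOR MALLOWS

Let $\mathrm{pos}_V(a)\in\{1,\dots,m\}$ be the position of $a$ in $V$, and let $U$ be an independent uniform variable on $(0,1)$. Let $F_i$ be the distribution function of $\mathrm{pos}_V(a)-U$ when $a$ has rank $i$ in the ground truth. It is a continuous increasing bijection from $(0,m)$ to $(0,1)$.

**Lemma 4.** *For $i<j$ and $0<x<m$, we have $\operatorname{logit}F_i(x)-\operatorname{logit}F_j(x)\ge(j-i)\varepsilon$.*

*Proof.* Name the alternatives by their true ranks, and write $x=t+q$ with $t$ an integer and $0\le q<1$. Let $A$ be the set of the top $t$ alternatives of $V$ with probability $1-q$, and the set of the top $t+1$ otherwise. Then $F_i(x)=\Pr(i\in A)$.

If the top $t$ alternatives form the set $A'$, the number of inversions between $A'$ and its complement is $\sum_{l\in A'}l-t(t+1)/2$. The total weight of the orders within the two parts depends only on $t$. Hence
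$$\Pr(A=A')=\omega_{|A'|}\prod_{l\in A'}\varphi^l,$$
where $\omega_t,\omega_{t+1}\ge0$ and all other $\omega$'s vanish.

Let $c_k$ be the coefficient of $z^{t+1-k}$ in $(\omega_tz+\omega_{t+1})\prod_{l\ne i,j}(1+\varphi^lz)$. The probabilities that $A$ contains neither of $i,j$, only $i$, only $j$, and both are $c_0$, $\varphi^ic_1$, $\varphi^jc_1$, and $\varphi^{i+j}c_2$. The polynomial has only real roots, so Newton's inequalities give $c_1^2\ge c_0c_2$. Therefore $g(z)=(c_1+zc_2)/(c_0+zc_1)$ is non-increasing for $z>0$.

The odds of $i\in A$ are $\varphi^ig(\varphi^j)$, and those of $j\in A$ are $\varphi^jg(\varphi^i)$. Since $\varphi^j<\varphi^i$, their ratio is at least $\varphi^{i-j}$. ∎

**Non-Winner Tests for Mallows.** We prove the upper bound for every null hypothesis of the form "$a$ is among the top $r$". The non-winner test is the case $r=1$.

**Theorem 1 (A factor $3+\delta$ suffices).** *Let $\delta>0$ and $N\ge\max\{N_\delta,(3+\delta)n\}$. Under Mallows' model with any $m$, any $\varphi$, and any $1\le r<m$, let $H_0$ say that $a$ has rank at most $r$, and let $H_1$ be its complement. Given votes $V_1,\dots,V_N$ and independent uniform variables $U_l$, put*
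$$X_l=\operatorname{logit}F_r\big(\mathrm{pos}_{V_l}(a)-U_l\big).$$
*For every $\alpha$, the test that rejects when $T_N(X_1,\dots,X_N)>G_N^{-1}(1-\alpha)$ has level $\alpha$ and is $n$-UMP.*

*Proof.* If $a$ has rank $r$, then $X_l\sim\nu$. If its rank is smaller, then $X_l$ is stochastically below $\nu$ by Lemma 4. Since $T_N$ is increasing, the size is $\alpha$.

Suppose $a$ has rank $r+k$ in $h_1$. By Lemma 4, $X_l$ is stochastically above $\nu$ shifted by $k\varepsilon$. The power is thus at least $G_N(G_N^{-1}(\alpha)+k\varepsilon)$, which is at least $B_n(\alpha,k\varepsilon)$ by Lemma 2. Raising $a$ by $k$ places gives a ranking in $H_0$ at distance $k$ from $h_1$. So $B_n(\alpha,k\varepsilon)\ge\mathrm{Env}_n(\alpha,h_1)$ by Lemma 1. ∎

**Example 1.** For the non-winner test, $F_1(t)=(1-\varphi^t)/(1-\varphi^m)$ at integers, and $F_1$ is linear in between. Put $p_l=F_1(\mathrm{pos}_{V_l}(a)-U_l)$ and $K=\exp G_N^{-1}(1-\alpha)$. The chair rules out $a$ when
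$$\frac1N\sum_{l=1}^N\frac{p_l}{p_l+K(1-p_l)}>\frac12 .$$
The constant $K$ depends only on $N$ and $\alpha$. ■

**Theorem 2 (Lower bound for non-winner tests).** *For non-winner tests under Mallows' model, every factor $C<3(m-1)/(m+1)$ is insufficient.*

*Proof.* For a uniform ranking, $\langle Y_{ij},Y_{ik}\rangle=1/3$ when $i,j,k$ are distinct, and comparisons of disjoint pairs are independent.

Let $\Lambda_0$ be uniform on the rankings with $a$ first, and let $\Lambda_1$ be uniform on those with $a$ second. Pairs not involving $a$ cancel by symmetry, so
$$\Delta=-\frac1{m-1}\sum_{b\ne a}Y_{ab},\qquad \|\Delta\|^2=\frac{m+1}{3(m-1)}.\tag{1}$$

If $i\succ_hj$ with $k$ alternatives between them, then $\langle Y_{ij},S_h\rangle=\frac12+\frac k3$. For $h_1=[b\succ a\succ\cdots]$, take $W=Y_{ba}$. Then $\langle W,S_{h_1}\rangle=\frac12$, while $\langle W,S_{h_0}\rangle\le-\frac12$ for all $h_0\in H_0$. Apply Lemma 3 with $d=1$. ∎

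Since $N_\delta$ does not depend on $m$, Theorems 1 and 2 determine the worst case.

**Corollary 1.** *For non-winner tests under Mallows' model, $\sup_mN^*(n,m)=(3+o(1))n$.*

**Winner Tests for Mallows.** Here a tailored test must guard against every possible rival, which reduces its advantage.

**Theorem 3 (Bounds for winner tests).** *For winner tests under Mallows' model, $\sup_m N^*(n,m)\le(3+o(1))n$, and every factor $C<4m/(3m+2)$ is insufficient.*

*Proof.* Reversing all rankings preserves the model and turns "$a$ is not first" into "$a$ is among the top $m-1$". So the upper bound follows from Theorem 1.

For the lower bound, exchange $\Lambda_0$ and $\Lambda_1$ in the previous proof. The norm in (1) is unchanged. Label the alternatives so that $a=0$ and $h_1=[0\succ1\succ\dots\succ m-1]$, and put $Z_j=\sum_{i<j}Y_{ij}$.

The $Z_j$ are centered and rescaled inversion counts. For a uniform ranking they are independent, and $Z_j$ is uniform on $\{-j,-j+2,\dots,j\}$ (see Fligner and Verducci, 1986). Thus $\|Z_j\|^2=j(j+2)/3$. Put
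$$W=\sum_{j=1}^{m-1}\frac{3Z_j}{j(j+2)} .$$
Then $\langle W,Z_j\rangle=1$ for all $j\ge1$, and
$$\|W\|^2=\sum_{j=1}^{m-1}\frac3{j(j+2)}=\frac{3(m-1)(3m+2)}{4m(m+1)} .$$

For $i<j$, the product $\langle Y_{ij},Z_k\rangle$ is $-i/3$ for $k=i$, is $1/3$ for $i<k<j$, is $(j+2)/3$ for $k=j$, and is $0$ otherwise. Using $\frac1{k(k+2)}\ge\frac1{k+1}-\frac1{k+2}$, we get
$$\langle W,Y_{ij}\rangle\ge\frac1j-\frac1{i+2}+\sum_{i<k<j}\frac1{k(k+2)}\ge\frac1j-\frac1{j+1}>0 .$$

For $h_0\in H_0$, the difference $S_{h_1}-S_{h_0}$ is the sum of $Y_{ij}$ over the pairs $i<j$ reversed in $h_0$. The winner of $h_0$ is some $j\ge1$, so this sum contains all terms of $Z_j$. Hence $\langle W,S_{h_1}-S_{h_0}\rangle\ge1$. Lemma 3 applies to $W/\|W\|$ with $d=1/\|W\|$, and $d^2/\|\Delta\|^2=4m/(3m+2)$. ∎

## 5 THE PRICE FOR CONDORCET

Under Mallows' model, losing to one rival lowers the chances of $a$ against the other alternatives as well. Under Condorcet's model it affects only one comparison, and the price grows with $m$.

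**Theorem 4 (The price is linear in $m$).** *For non-winner tests under Condorcet's model, every factor $C<m-1$ is insufficient. Conversely, $N^*(n,m)\le(12+o(1))(m-1)n$, uniformly in $m$.*

*Proof.* For a uniform tournament, the comparisons of different pairs are orthonormal. Let $\Lambda_0$ be uniform on $H_0$, and let $\Lambda_1$ be uniform on the tournaments in which exactly one alternative beats $a$. Then $\Delta=-\sum_{b\neq a}Y_{ab}/(m-1)$ and $\|\Delta\|^2=1/(m-1)$. If $b$ beats $a$ in $h_1$, then $W=Y_{ba}$ gives $d=1$. Lemma 3 proves the lower bound.

For the upper bound, suppose that exactly $k\ge0$ alternatives beat $a$ in the ground truth. Each $Y_{ba}$ is a $\mathrm{Coin}(\pm\varepsilon/2)$. By Lemma 1, we can turn it into a variable with the Laplace density $e^{-|x|}/2$, shifted by $\varepsilon$ if $b$ beats $a$. Sum these variables over all $b\ne a$ and over a group of $4(m-1)$ votes. The sum has the law of $Z+4(m-1)k\varepsilon$, where $Z$ is a sum of $L=4(m-1)^2$ independent Laplace variables.

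Let $F$ be the distribution function of $Z$. A Laplace variable is a centered normal whose random variance has mean $2$, so Jensen's inequality gives $F'(0)\ge(4\pi L)^{-1/2}$. The density of $Z$ is log-concave, so $F'/F$ is non-increasing, and it is at least $2F'(0)$ on $(-\infty,0]$. By symmetry, on the whole line,
$$(\operatorname{logit}F)'\ge2F'(0)\ge\frac1{4(m-1)} .$$

Apply $\operatorname{logit}F$ to the sum. The result has law $\nu$ when $k=0$, and otherwise it is stochastically above $\nu$ shifted by $k\varepsilon$. The ground truth is at distance $k$ from $H_0$. As in the proof of Theorem 1, any $N\ge\max\{N_\delta,(3+\delta)n\}$ groups therefore give an $n$-UMP test. ∎

## 6 DISCUSSION: BEYOND ONE-SIDED HYPOTHESES

Theorem 1 covers every one-sided hypothesis about the rank of $a$. It does not extend to all hypotheses about that rank, even with a larger constant.

**Proposition 1.** *Under Mallows' model with $m\ge3$, let $H_1$ say that $a$ is exactly second, and let $H_0$ be its complement. Then every factor is insufficient.*

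*Proof.* The average of $S_h$ over the rankings with $a$ at rank $r$ is affine in $r$. So $\Delta=0$ when $\Lambda_1$ is uniform on $H_1$ and $\Lambda_0$ is uniform on the rankings with $a$ first or third. The functions $S_h$ are distinct and have equal norms. Thus $W=S_{h_1}/\|S_{h_1}\|$ gives some $d>0$ in Lemma 3. ∎

## 7 FUTURE WORK

We have not determined the worst-case price of winner tests under Mallows' model, the exact prices for a fixed $m\ge3$, or the constant in Theorem 4. Our proof also gives no explicit value of $N_\delta$. Do $3n+O(1)$ votes suffice in Theorem 1? How do the prices change when the dispersion is unknown?

## 8 APPENDIX: PROOFS

We prove Lemma 2 through Lemmas 5–7, and then prove Lemma 3.

For $c\ge0$, write
$$v=\psi(x),\qquad u=\psi(x-c),\qquad\tau=\psi(c),\qquad\sigma=\sqrt{1-\tau^2}.$$
The addition formula for $\tanh$ gives
$$v-u=\tau(1-uv).\tag{2}$$
Let $Q_c$ be the law with $dQ_c/d\nu\propto e^{\lambda u}$, where $\lambda=\lambda(c)\ge0$ is the unique number with $E_{Q_c}u=0$. By the implicit function theorem $\lambda$ is smooth, and $Q_0=\nu$.

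**Lemma 5.** *For every $c>0$, we have $3E_{Q_c}v\ge\min\{2\tau,\sqrt2\}$.*

*Proof.* All expectations are under $Q_c$. Put $p=Ev$, $w=Eu^2\in(0,1)$, and $\rho=1-E[uv]$. Taking expectations in (2), and in (2) multiplied by $u$, gives
$$p=\tau\rho,\qquad E[u^2v]=(w-1+\rho)/\tau .$$

The log-density of $Q_c$ has $x$-derivative $-v+\lambda(1-u^2)/2$. Integrating by parts against the functions $1$ and $v$ gives
$$\frac\lambda2=\frac p{1-w},\qquad \frac{1-3Ev^2}2=-\frac\lambda2E[v(1-u^2)]=-\rho+\frac{\sigma^2\rho^2}{1-w}.$$

Now differentiate in $c$, holding $x-c$ fixed. Then $u$ is constant, $v$ has derivative $(1-v^2)/2$, and the log-density has derivative $-v+\lambda'u$ plus a constant. The condition $Eu=0$ yields $\lambda'=(1-\rho)/w$. Hence
$$\begin{aligned}p'&=\frac{1-Ev^2}2-\operatorname{Var}v+\frac{(1-\rho)^2}w\\&=-\rho+\tau^2\rho^2+\frac{\sigma^2\rho^2}{1-w}+\frac{(1-\rho)^2}w\\&\ge-\rho+\tau^2\rho^2+(\sigma\rho+1-\rho)^2\\&=(1-\rho)\big(1-2\rho(1-\sigma)\big),\end{aligned}$$
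where the inequality is Cauchy-Schwarz. Since $\tau'=\sigma^2/2$,
$$\tau\rho'\ge(1-\rho)\big(1-2\rho(1-\sigma)\big)-\rho\sigma^2/2.\tag{3}$$

The function $\rho$ is continuous, with $\rho(0)=2/3$. If $\rho\le2/3$ and $\sigma\ge1/3$, the right side of (3) is at least $(3\sigma-1)(1-\sigma)/9\ge0$. So $\rho\ge2/3$ as long as $\sigma\ge1/3$, and in that range $3p\ge2\tau$.

If $\rho\le1/2$, the right side of (3) is at least $\sigma/2-\sigma^2/4>0$. So $\rho\ge1/2$ for all $c$. When $\sigma<1/3$ we have $\tau>2\sqrt2/3$, and therefore $3p\ge3\tau/2>\sqrt2$. ∎

Next we study the density of $T_N$. Let $X_1,\dots,X_N$ be i.i.d. from $\nu$. The probability $\Pr(T_N>c)$ equals the probability of $T_N>0$ after shifting the samples by $-c$. Differentiating the shifted density gives
$$G_N'(c)=E\Big[\sum\nolimits_l\psi(X_l);\ T_N>c\Big].\tag{4}$$
This is continuous in $c$. It is positive because $\Pr(T_N>c\mid X_1=x)$ is non-decreasing and non-constant in $x$. Define
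$$I_N(\beta)=G_N'(G_N^{-1}(\beta)),\qquad M(k)=\sqrt{\min\Big\{2,\frac{6k}{3+k}\Big\}} .$$
Then $I_N(\beta)=I_N(1-\beta)$. The function $M$ is non-decreasing, and $M(k)/\sqrt k$ is non-increasing.

**Lemma 6.** *Let $N\to\infty$, and let $\beta=\beta_N\in(0,1)$.*

*(a) If $\beta\to\beta_*\in(0,1)$, then $I_N(\beta)=(1+o(1))\sqrt{N/3}\,\gamma(\beta_*)$.*

*(b) If $\beta\to0$, then $I_N(\beta)\ge(1-o(1))\,\dfrac{\beta N}3\,M\Big(\dfrac{3\ln(1/\beta)}N\Big)$.*

*Proof.* We have $E_\nu\psi'=E_\nu\psi^2=1/3$. The standard expansion of an M-estimator (van der Vaart, 1998, Theorem 5.21) gives $\sqrt N\,T_N-3N^{-1/2}\sum_l\psi(X_l)\to0$ in probability. Thus $\sqrt{N/3}\,T_N$ and $\sqrt{3/N}\sum_l\psi(X_l)$ converge jointly to the same standard normal variable. The second sequence is bounded in $L^2$, so (4) gives (a).

For (b), choose $c=c_N$ with $\Pr(T_N>c)=\beta$. The normal limit shows that $c\sqrt N\to\infty$.

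*Step 1: bounding $\ln(1/\beta)$.* Let $\nu_c$ be $\nu$ shifted by $c$. Then $d\nu_c/d\nu=(1+\tau u)^2/(1-\tau^2)$, and $u$ is uniform under $\nu_c$. Hence
$$J:=\mathrm{KL}(\nu_c\|\nu)=\sum_{j\ge1}\frac{2\tau^{2j}}{2j+1}=\frac c\tau-2 .$$
Under $\nu_c^N$, the event $T_N>c$ has probability $1/2$. The log-likelihood ratio has mean $NJ$ and variance at most $Nc^2$, so it exceeds $NJ+2c\sqrt N$ with probability at most $1/4$. It follows that $\beta\ge\frac14e^{-NJ-2c\sqrt N}$. Since $J$ is at least a constant times $\min\{c,c^2\}$,
$$\ln(1/\beta)\le(1+o(1))NJ.\tag{5}$$

We claim that $M(3J)\le\min\{2\tau,\sqrt2\}$. This is clear if $\tau^2\ge1/2$. Otherwise, since $\frac{4j-10}{4j^2-1}\le\frac2{15}$ for all $j\ge3$,
$$(3-2\tau^2)J=2\tau^2-\frac2{15}\tau^4+\sum_{j\ge3}\frac{4j-10}{4j^2-1}\tau^{2j}\le2\tau^2 .$$
This rearranges to $6J/(1+J)\le4\tau^2$, which proves the claim.

*Step 2: the conditional law of one sample.* We use the entropy argument of Csiszár (1984). Let $\bar Q$ be the law of $X_1$ given $T_N>c$, that is, given $\sum_l\psi(X_l-c)>0$. By exchangeability and superadditivity of relative entropy,
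$$E_{\bar Q}u\ge0,\qquad N\,\mathrm{KL}(\bar Q\|\nu)\le\ln(1/\beta).\tag{6}$$
By (4), $I_N(\beta)=\beta NE_{\bar Q}v$. In view of Step 1, it suffices to prove
$$3E_{\bar Q}v\ge(1-o(1))\min\{2\tau,\sqrt2\}.$$
By passing to subsequences, we may assume that $c$ converges in $[0,\infty]$.

*Case $c\to0$.* By (5), (6) and Pinsker's inequality, $\bar Q\to\nu$ in total variation. Also $u-v\to0$ uniformly. By (2) and (6),
$$E_{\bar Q}v\ge\tau(1-E_{\bar Q}[uv])=\tau(2/3-o(1)).$$

*Case $c\to c_*\in(0,\infty)$.* Put $K(c)=-\ln E_\nu e^{\lambda(c)u}$. For each fixed $c>0$, Cramér's theorem gives $-\frac1N\ln\Pr(T_N>c)\to K(c)$. The left side is monotone in $c$ and $K$ is continuous, so the convergence is locally uniform. By (6),
$$\mathrm{KL}(\bar Q\|Q_c)=\mathrm{KL}(\bar Q\|\nu)-\lambda E_{\bar Q}u-K(c)\le\tfrac1N\ln(1/\beta)-K(c)\to0 .$$
Hence $E_{\bar Q}v=E_{Q_c}v+o(1)$, and Lemma 5 applies.

*Case $c\to\infty$.* On $x\le c/2$ we have $u\le-\tanh(c/4)$, so (6) gives $\bar Q(x>c/2)\ge1/2-o(1)$. On $x>c/2$ we have $v\ge\tanh(c/4)\to1$. Since $d\bar Q/d\nu$ is non-decreasing, the conditional mean of $v$ on $x\le c/2$ is at least its value under $\nu$, which tends to $0$. Thus $3E_{\bar Q}v\ge3/2-o(1)$, and $3/2>\sqrt2$. ∎

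We turn to coins. For $\xi\in[-1,1]$ and $y\in(-1,1)$, let $\mathrm{kl}(\xi,y)$ be the relative entropy of the law on $\{-1,1\}$ with mean $\xi$ from the law with mean $y$. On $[-1,1]^2$, define the continuous function
$$D(\xi,y)=\sqrt{\max\Big\{\frac{(\xi-y)^2}2,\ 1-\frac{y^2}3-\frac{2\xi y}3\Big\}} .$$

**Lemma 7.** *We have (a) $|\xi-y|\le D(\xi,y)\,M(\mathrm{kl}(\xi,y))$, and (b) $D(\xi,y)+D(\xi,-y)\le2$.*

*Proof.* (a) We may assume $z=\xi-y\ne0$. Put $k=\mathrm{kl}(\xi,y)$, and let $A$ have density $2(1-x)$ on $[0,1]$. Taylor's formula gives $k=\frac{z^2}2E\big[1/(1-(y+zA)^2)\big]$. By Jensen's inequality,
$$\frac{z^2}{2k}\le1-E(y+zA)^2=1-y^2-\frac{2yz}3-\frac{z^2}6 .$$
Therefore
$$\frac{z^2}{M(k)^2}=\max\Big\{\frac{z^2}2,\ \frac{z^2}{2k}+\frac{z^2}6\Big\}\le D(\xi,y)^2 .$$

(b) Depending on which terms attain the maxima, $D(\xi,y)^2+D(\xi,-y)^2$ equals
$$\xi^2+y^2,\qquad 2-\frac{2y^2}3,\qquad\text{or}\qquad1+\frac{\xi^2}2+\frac{y^2}6\pm\frac{\xi y}3 .$$
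Each is at most $2$, and (b) follows from Cauchy-Schwarz. ∎

**Proof of Lemma 2.** Since $B_n$ is non-decreasing in $n$, we may take $n=\lfloor N/(3+\delta)\rfloor$. Put $\kappa=\sqrt{N/(3n)}\ge\sqrt{1+\delta/3}$.

Let $R$ be the sum of $n$ samples from $\mathrm{Coin}(s)$, and put $y=\tanh s$. By the Neyman-Pearson lemma, $B_n(\alpha,\theta)$ is attained by a non-constant threshold test $f$. Such a test rejects for $R>n\xi$, accepts for $R<n\xi$, and may randomize at $R=n\xi$, for some $\xi\in[-1,1]$. Its rejection probability $b(s)\in(0,1)$ satisfies $b'(s)=E[f\cdot(R-ny)]>0$.

We claim that as $N\to\infty$, uniformly over such tests and over $s\in\mathbb R$,
$$\frac{\kappa\,b'(s)}{I_N(b(s))}\le D(\xi,y)+o(1).\tag{7}$$
It suffices to prove this along any sequence of tests and parameters on which $b=b(s)$, $\xi$ and $y$ converge. Let $y_*$ be the limit of $y$.

*Case $b\to\beta_*\in(0,1)$.* Both $\Pr(R\ge n\xi)$ and $\Pr(R\le n\xi)$ stay away from $0$, so Chebyshev's inequality gives $\xi-y\to0$. Moreover,
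$$b'(s)/\sqrt n\to\sqrt{1-y_*^2}\,\gamma(\beta_*).$$
This follows from the central limit theorem if $|y_*|<1$, and from $b'(s)\le\sqrt{n(1-y^2)}$ otherwise. Since $D(y_*,y_*)=\sqrt{1-y_*^2}$, Lemma 6(a) gives (7).

*Case $b\to0$.* Let $\bar\xi=E[fR]/(nb)$ be the mean of one coin given rejection. Then $b'(s)=nb(\bar\xi-y)$. The conditional law of the coins has density at most $1/b$, so superadditivity gives $nk\le\ln(1/b)$, where $k=\mathrm{kl}(\bar\xi,y)$. By Lemma 6(b),
$$I_N(b)\ge(1-o(1))\,b\,n\kappa^2M(k/\kappa^2)\ge(1-o(1))\,b\,n\kappa M(k).$$
By Lemma 7(a), the left side of (7) is at most $(1+o(1))D(\bar\xi,y)$.

It remains to show that $\bar\xi-\xi\to0$. Clearly $\bar\xi\ge\xi$. Fix $0<\eta<1$. Since $\Pr(R\le n\xi)\to1$, Chebyshev's inequality gives $y\le\xi+\eta$ eventually. For every possible value $r\ge n(\xi+2\eta)$ of $R$, we then have
$$\frac{\Pr(R=r+2)}{\Pr(R=r)}=\frac{n-r}{n+r+2}\cdot\frac{1+y}{1-y}\le1-\frac\eta2 .$$
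The test always rejects at these values, so the conditional law of $R$ decays at the same rate. Hence $\bar\xi\le\xi+2\eta+O(1/(n\eta^2))$. As $\eta$ is arbitrary, (7) follows.

*Case $b\to1$.* Replace $(f,R,\xi,y)$ by $(1-f,-R,-\xi,-y)$. Both sides of (7) are unchanged, and the previous case applies.

This proves (7). Combining it with Lemma 7(b), for all $N$ beyond some $N_\delta$, all threshold tests and all $s$,
$$\frac{b'(s)}{I_N(b(s))}+\frac{b'(-s)}{I_N(b(-s))}\le\frac{2+o(1)}\kappa\le2 .$$
Integrating over $0\le s\le\theta/2$ gives
$$G_N^{-1}(b(\theta/2))-G_N^{-1}(b(-\theta/2))\le\theta .$$
For the most powerful test, $b(-\theta/2)=\alpha$ and $b(\theta/2)=B_n(\alpha,\theta)$, which proves the lemma. ∎

**Proof of Lemma 3.** Let $\varepsilon=t/\sqrt n$ with $0<t\le1$. Expectations are under independent uniform votes. Implied constants depend on the data of the lemma and on $\alpha$, but not on $t$, $n$ or the test. Terms $o(1)$ refer to $n\to\infty$ with $t$ fixed.

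*Step 1: expansion.* The density of $\pi_h$ relative to the uniform law is $1+e_h$, where $e_h=\varepsilon S_h+O(\varepsilon^2)$ and both $e_h$ and $S_h$ have mean $0$. Let $N\le\max\{C,1\}n$. In the expansion of $\prod_{l\le N}(1+e_h(V_l))$, the terms of degree at least two are orthogonal, and their total squared norm is
$$(1+\|e_h\|^2)^N-1-N\|e_h\|^2=O(t^4).$$
Replacing $e_h$ by $\varepsilon S_h$ in the linear terms costs $O(\sqrt N\varepsilon^2)$ in norm. So every test on $N$ votes satisfies
$$\mathrm{Power}(f,h)=Ef+\varepsilon E\Big[f\sum\nolimits_lS_h(V_l)\Big]+O(t^2),\tag{8}$$
where the middle term is $O(t)$.

*Step 2: a single test.* Let $f$ be a level-$\alpha$ test on at most $Cn$ votes. By adding ignored votes and mixing $f$ with the constant $1$, we may assume that $N=\lfloor Cn\rfloor$ and that the size is exactly $\alpha$. Then $Ef=\alpha+O(t)$.

Put $Z=N^{-1/2}\sum_l\Delta(V_l)$ and $z=\|\Delta\|\Phi^{-1}(1-\alpha)$. By the central limit theorem and uniform integrability,
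$$E[fZ]\le E(Z-z)_++zEf=\|\Delta\|\gamma(\alpha)+O(t)+o(1).$$
Average (8) over $\Lambda_1$ and over $\Lambda_0$, and subtract. Some $h_1$ in the support of $\Lambda_1$ then has
$$\mathrm{Power}(f,h_1)\le\alpha+t\sqrt C\,\|\Delta\|\gamma(\alpha)+O(t^2)+o(1).\tag{9}$$

*Step 3: a tailored test.* For this $h_1$, let $g$ be the $n$-vote test that rejects when $n^{-1/2}\sum_lW(V_l)>\Phi^{-1}(1-\alpha)$. By (8) and the bivariate central limit theorem, for every $h_0\in H_0$,
$$\mathrm{Power}(g,h_1)-\mathrm{Power}(g,h_0)=t\gamma(\alpha)\langle W,S_{h_1}-S_{h_0}\rangle+O(t^2)+o(1).$$
The size of $g$ is $\alpha+O(t)+o(1)$. Mixing $g$ with the constant $0$ or $1$, with weight $O(t)+o(1)$, makes the size exactly $\alpha$. This multiplies the displayed differences by $1-O(t)-o(1)$. Hence
$$\mathrm{Env}_n(\alpha,h_1)\ge\alpha+t\,d\,\gamma(\alpha)-O(t^2)-o(1).\tag{10}$$

There are finitely many ground truths, so the error terms are uniform over them. Since $d>\sqrt C\|\Delta\|$, for small fixed $t$ and all large $n$ the right side of (10) exceeds that of (9) by at least $\eta=\frac12t\,(d-\sqrt C\|\Delta\|)\,\gamma(\alpha)$. ∎
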